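# The Cost of Weak Exhaustiveness in Conical and Simplicial Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's normalized ω-subdivision rule bisects at every $N$-th generation, subject to a threshold test, and otherwise subdivides at the solution of the bounding linear program. We determine its worst case behaviour for simplices of fixed dimension $p\ge12$ and fixed $N\ge5$. Let $\varepsilon$ be the accuracy relative to a Lipschitz constant, and put $\Lambda=\log(1/\varepsilon)$. When the thresholds lie below the required accuracy, the worst case number of iterations of the simplicial algorithm is $\exp\Theta(N\Lambda^3/\log^2\Lambda)$. The same holds for the conical algorithm, under a fixed and sufficiently large bound on the extension factors. The earlier exhaustive rule, which includes an eccentricity test, is polynomial in $1/\varepsilon$. Thus that test can be dropped without losing convergence, but not without losing polynomiality.

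**Key words.** Branch and bound, global optimization, ω-subdivision, bisection, weak exhaustiveness, worst case complexity.

## 1. Introduction

Conical and simplicial algorithms have two standard ways of dividing a simplex. Bisection of a longest edge controls the geometry, while ω-subdivision uses the solution of the bounding linear program. The exhaustive rule of [10] combines them: it bisects periodically, and also whenever the ω-point fails an eccentricity test.

In [11] Tuy showed that the test is unnecessary for convergence. Recurrent bisections make a process *weakly exhaustive*, and this suffices. The resulting normalized ω-subdivision (NωS) rule bisects at most once in $N$ generations, with $N\ge5$ suggested, and was put forward as an improvement on the exhaustive rules.

Later work went further in the same direction. Pure ω-subdivision was proved convergent for the conical algorithm [4, 8] and for the simplicial algorithm [9], and other proofs and rules followed [6, 7]. On the geometric side, the rate at which bisection reduces diameters was estimated in [5], and conditions for exhaustiveness were studied in [3]. As far as we know, none of this work decides whether weak exhaustiveness preserves the polynomial iteration bound that the exhaustive rule has in fixed dimension.

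We show that it does not, and we find the size of the loss. Throughout, put

$$\Lambda=\log(1/\varepsilon),\qquad \Psi=\Lambda^3/(\log\Lambda)^2 .$$

Under the conventions of Section 2, and for thresholds below the required accuracy, the NωS rule reaches relative accuracy $\varepsilon$ within $\exp O(N\Psi)$ iterations in every fixed dimension. This bound is uniform over all feasible polytopes. For $p\ge12$ and $N\ge5$ we construct instances, depending on $\varepsilon$, that need $\exp\Omega(N\Psi)$ iterations. Every relevant linear program has a unique solution and every relevant longest edge is unique, so no way of breaking ties can help.

Section 2 describes the algorithms. Section 3 bounds the number of bisections on a branch. Section 4 gives a planar process which attains this bound, and Section 5 embeds it in a subdivision tree. Section 6 constructs problems on which the conical and simplicial algorithms must generate that tree.

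## 2. The Algorithms and Their Iteration Count

Both algorithms test whether a polytope $D$ is contained in a convex set $C$ by subdividing a $p$-simplex $S_0$. The sons of $S$ in the radial subdivision at $w\in S$ are obtained by substituting $w$ for a vertex at which it has positive barycentric weight. We write $\delta(\cdot)$ for the Euclidean diameter.

In the *conical algorithm*, $S_0\subset\mathbb R^{p+1}$, $0\notin\operatorname{aff}S_0$, and $D$ lies in the cone $\operatorname{con}S_0$ and has $0$ as a vertex. Let $g$ be the gauge of $C$. We assume $1/R\le g\le1$ on $S_0$, so that $R$ bounds the factors by which points of $S_0$ are extended to $\partial C$. With $\varphi_S$ the linear function equal to $g$ at the vertices of $S$, put

$$\gamma(S)=\max\{\varphi_S(x)-1:\ x\in D\cap\operatorname{con}S\}.$$

The ray through the computed optimal solution meets $S$ at $\omega(S)$.

In the *simplicial algorithm*, $S_0\subset\mathbb R^p$, $D\subset S_0\times\mathbb R^q$ and $C=\{(y,z):g(y)\le h(z)\}$, with $g$ convex and $h$ affine. With $\varphi_S$ the affine interpolant of $g$ at the vertices of $S$, put

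$$\gamma(S)=\max\{\varphi_S(y)-h(z):\ (y,z)\in D,\ y\in S\}.$$

Here $\omega(S)$ is the $y$-part of the computed optimal solution, and we set $R=1$.

Either algorithm stops if a computed solution lies outside $C$. Otherwise it discards the simplices with $\gamma(S)\le0$ and subdivides a remaining simplex of largest $\gamma(S)$, if there is one. The root has generation 1. Given $N$ and thresholds $\alpha_k\downarrow0$, the rule of [11] is as follows.

**NωS RULE.** At iteration $k=0,1,\dots$, the selected simplex $S$ is subdivided at $\omega(S)$, unless its generation is divisible by $N$ and its gap exceeds $\alpha_k$. In that case a longest edge is bisected. The gap is $\gamma(S)$ in the conical case and $(\varphi_S-g)(\omega(S))$ in the simplicial case.

An instance comes with a Lipschitz constant $L$ of $g$ on $S_0$. Call $S$ *active* if $\gamma(S)>\varepsilon L\delta(S_0)$. Let $T(\varepsilon)$ be the number of iterations that subdivide an active simplex, and let $k_0$ be the number of indices $k$ with $\alpha_k>\varepsilon L\delta(S_0)$.

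We shall use two inequalities. Let $S'$ be a simplex that is subdivided, let $S\supset S'$ be an ancestor or $S'$ itself, and put $w=\omega(S')$. Then

$$\varphi_{S'}(w)-g(w)\ge\gamma(S')/R, \tag{1}$$

$$0\le\varphi_S(w)-\varphi_{S'}(w)\le\gamma(S)-\gamma(S'). \tag{2}$$

Indeed, $\varphi_{S'}\le\varphi_S$ on $S'$ by convexity, and the solution computed for $S'$ lies in $C$ and is feasible for the program of $S$. This proves the simplicial case. In the conical case that solution is $tw$ with $t\varphi_{S'}(w)>1\ge tg(w)$. Hence $1\le t\le R$, and the same argument applies.

## 3. A General Bound on the Number of Bisections

In this section lengths are measured in units of $\delta(S_0)$ and values in units of $L\delta(S_0)$. Implied constants depend only on $p$ and $R$, and $\varepsilon$ is small.

A *chain* is a sequence $S_1\supset S_2\supset\cdots$ of active simplices subdivided by the algorithm, each a son of its predecessor. Bisections and ω-subdivisions may occur in any order. A *segment* is a consecutive part of a chain. Cutting a chain into $n$ segments omits $n-1$ steps. Write $\delta_k,\gamma_k,\varphi_k$ for the data of $S_k$.

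If $w=\sum\lambda_is^i$ is a convex combination of the vertices of $S_k$, then

$$\|w-x\|^2=\sum\lambda_i\|s^i-x\|^2-V,\qquad V=\sum\lambda_i\|s^i-w\|^2. \tag{3}$$

For $w=\omega(S_k)$, inequality (1) and the Lipschitz condition give

$$\varepsilon/R<\gamma_k/R\le\sqrt V\le\delta_k\le 1.$$

For the midpoint of a longest edge, $V=\delta_k^2/4$, so its squared distance from any point of $S_k$ is at most $\frac34\delta_k^2$. In both cases $V\ge\zeta:=\varepsilon^2/(4R^2)$.

The first lemma is the counting argument behind the colouring proof in [11]; compare also [5].

**LEMMA 1.** *Suppose that each vertex created in a segment has squared distance at most $b$ from all vertices of the simplex it subdivides. If the segment contains $p$ bisections, its last simplex has $\delta^2\le b$.*

*Proof.* An edge of squared length greater than $b$ must join two vertices of the first simplex. As long as such an edge exists, each bisection removes one of these $p+1$ vertices. After $p$ removals no such edge remains. □

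By (3) it follows that

$$\text{any } p \text{ bisections decrease } \delta^2 \text{ by at least } \zeta. \tag{4}$$

This alone bounds the number of bisections by $O(\varepsilon^{-2})$. To do better we exploit (2).

**DEFINITION.** Let $0<\sigma<1$. A segment is *$(F,\sigma)$-anchored* if $F$ is a set of vertices common to all its simplices and each $\omega(S_k)$ has total weight at most $\sigma$ on the vertices outside $F$.

Put

$$Q(\sigma)=p(p+2)(n_\sigma+2),\qquad n_\sigma=\lceil\log(1/\zeta)/\log(1/\sigma)\rceil .$$

**LEMMA 2.** *Let $S_a,\dots,S_b$ be $(F,\sigma)$-anchored. Suppose that $\delta(F)^2\le d$ and that $\frac34\delta_k^2\le d\le\delta_k^2$ throughout. If the segment contains at least $Q(\sigma)$ bisections, then*

$$\delta_b^2-d\le\sigma(\delta_a^2-d).$$

*Proof.* Put $E_*=d+\sigma(\delta_a^2-d)$ and suppose that $\delta_b^2>E_*$. Let $e(x)=\max_{f\in F}\|x-f\|^2$. By (3), every vertex $w$ created in the segment has $e(w)\le E_*$. Therefore

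$$E_k=\max\bigl(\{E_*\}\cup\{e(x):x\text{ a vertex of }S_k\}\bigr)$$

is nonincreasing and takes at most $p+2$ values. Also $E_k\le\delta_k^2$.

Consider a subsegment on which $E_k=E$ is constant. For a new vertex $w$ and any vertex $x$ of the simplex $S_k$ it subdivides, (3) gives

$$\|w-x\|^2\le E+\sigma(\delta_k^2-E).$$

For midpoints this holds because $\frac34\delta_k^2\le d\le E$. By Lemma 1, every $p$ bisections multiply $\delta^2-E$ by at most $\sigma$. After $p(n_\sigma+1)$ bisections this quantity is below $\zeta$, and by (4) another $p$ would make it negative.

Each subsegment thus has at most $p(n_\sigma+2)-1$ bisections. Adding the at most $p+1$ steps between subsegments gives fewer than $Q(\sigma)$, a contradiction. □

**LEMMA 3.** *Suppose that on a segment beginning with $S_a$,*

$$\delta_k^2>\tfrac34\delta_a^2,\qquad \gamma_k\ge\Bigl(1-\frac{\sigma}{4R}\Bigr)\gamma_a .$$

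*Then it can be cut into at most $2p+2$ segments, each $(F,\sigma)$-anchored for some $F$.*

*Proof.* The function $\psi=\varphi_a-g$ is concave and nonnegative on $S_a$. Call a vertex *shallow* if $\psi<\gamma_a/(4R)$ there. The vertices of $S_a$ are shallow. By (1) and (2), an ω-point of the segment has $\psi\ge\gamma_a/(2R)$. So neither it nor the midpoint of an edge incident to it is shallow.

An edge incident to a midpoint created in the segment has squared length at most $\frac34\delta_a^2$, and is not bisected in the segment. Hence a new shallow vertex can arise only by bisecting an edge of $S_a$. This removes a vertex of $S_a$ and happens at most $p$ times. Thus at most $2p+1$ shallow vertices occur, and every change in the set $F$ of shallow vertices removes one of them.

Cut the segment at these changes. If $w=\omega(S_k)=\sum\lambda_is^i$, then by (2),

$$\sum\lambda_i\psi(s^i)=\varphi_a(w)-\varphi_k(w)\le\sigma\gamma_a/(4R).$$

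So the weight outside $F$ is at most $\sigma$. □

**THEOREM 1.** *Every chain contains $O(\Psi)$ bisections.*

*Proof.* The sequences $\gamma_k\in(\varepsilon,R]$ and $\delta_k\in(\varepsilon/R,1]$ are nonincreasing. By Lemma 3 the chain can be cut into $O(\Lambda)$ *coarse* segments, each $(F,\frac14)$-anchored for some $F$, on which $\delta^2$ varies by a factor less than $4/3$. Fix one. Let $d$ be the larger of $\delta(F)^2$ and three quarters of its initial squared diameter, and put $X_k=\delta_k^2-d\ge0$.

Now take $\sigma=\Lambda^{-1/2}$. Since $\gamma_k$ varies by a bounded factor on the coarse segment, Lemma 3 cuts it into $O(\Lambda^{1/2})$ *fine* segments, each $(F',\sigma)$-anchored for some $F'$. On a fine segment put $d'=\max\{d,\delta(F')^2\}$ and $Y=d'-d$. Then $0\le Y\le X_k$ on that segment.

From the start of the fine segment, mark off consecutive blocks of $Q(\sigma)$ bisections, as long as at least $Q(\frac14)$ bisections remain after the block. Only $O(\Lambda)$ bisections are left unmarked.

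Let a block run from $S_a$ to $S_b$. Lemma 2, applied with $(F,\frac14,d)$ to the rest of the fine segment, gives $Y\le X_b/4$. Also $X_b\ge\zeta$ by (4). Lemma 2, applied with $(F',\sigma,d')$ to the block, gives $X_b-Y\le\sigma X_a$. Hence

$$\zeta\le X_b\le\tfrac43\sigma X_a .$$

As $X_k\le1$ is nonincreasing, the whole coarse segment contains $O(\Lambda/\log\Lambda)$ blocks. Each has $Q(\sigma)=O(\Lambda/\log\Lambda)$ bisections, and $O(\Lambda^{3/2})$ bisections lie outside the blocks. Summing over the coarse segments proves the theorem. □

**COROLLARY 1.** *Under the NωS rule, both algorithms satisfy $T(\varepsilon)\le(k_0+1)\exp O(N\Psi)$.*

*Proof.* After $k_0$ iterations at most $1+pk_0$ simplices remain. From then on the gap of every active simplex exceeds the threshold, by (1). So each remaining simplex is the root of a tree of active simplices with depth $O(N\Psi)$ and at most $p+1$ sons per node. □

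**REMARK.** The exhaustive rule [10; 11, Section 4] fixes $\rho\in(\sqrt3/2,1)$. It bisects at every $N$-th generation, and also whenever $\omega(S)$ has distance at least $\rho\delta(S)$ from some vertex. By Lemma 1, every $p$ bisections then multiply the diameter by at most $\rho$. Hence $T(\varepsilon)\le\varepsilon^{-O(N)}$, with a constant depending also on $\rho$.

## 4. A Slow Planar Process

Fix integers $\ell\ge1$, $m\ge3$ and a number $0<\lambda\le1/100$. Let

$$P_0=(0,0),\quad P_1=(1,0),\quad P_2=(\tfrac12,\tfrac12),\quad P_{k+3}=\tfrac12(P_k+P_{k+1}).$$

The triangles $[P_k,P_{k+1},P_{k+2}]$ are nested, isosceles and right-angled, with hypotenuse $[P_k,P_{k+1}]$. All of them contain

$$Z=\tfrac15(P_k+2P_{k+1}+2P_{k+2})=(\tfrac35,\tfrac15).$$

A state consists of seven points: the vertices of one of these triangles and four *markers*. We allow two actions.

* A *move* replaces a marker by $\lambda v+(1-\lambda)f$. Here $f$ lies in the current triangle, and $v$ is either another marker or $f$ itself.
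* A *cut* replaces one member of the farthest pair by the midpoint of that pair.

A *round* consists of at most two moves followed by a cut.

**LEMMA 4.** *There is a sequence of $\ell(m^2+m+3)$ rounds, within a set of diameter less than $3/2$, with the following properties.*

(a) *At least $\ell m^2$ rounds have exactly one move.*

(b) *A marker created by a cut is replaced by the very next action, which is a move.*

(c) *At every cut, the squared distance of the pair being cut exceeds that of every other pair, taken from the seven points and $Z$, by at least $\Delta=8^{-\ell}\lambda^{3m}$.*

*Proof.* There are $\ell$ phases. In phase $n=0,\dots,\ell-1$, use coordinates in which $P_{3n},P_{3n+1},P_{3n+2}$ are $A=(0,0)$, $B=(1,0)$ and $(\frac12,\frac12)$. The unit of squared length is then $8^{-n}$. Define

$$s_j=(1,\lambda^j),\qquad x_{j,i}=\lambda^{i+j}(-2\lambda^j,1).$$

A phase begins with markers $s_1,x_{1,1},Z,Z$. It has $m$ stages, followed by three closing rounds. Stage $j$ is as follows.

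| Round | Created by moves | Pair cut | Point replaced in the cut |
|---|---|---|---|
| $1$ | $x_{j,2}$ and $x_{j+1,1}$ | $s_j,\ x_{j,1}$ | $x_{j,1}$ |
| $i=2,\dots,m-1$ | $x_{j,i+1}$ | $s_j,\ x_{j,i}$ | $x_{j,i}$ |
| $m$ | $s_{j+1}$ | $s_j,\ x_{j,m}$ | $x_{j,m}$ |
| $m+1$ | $Z$ | $s_j,\ A$ | $s_j$ |

Each move replaces the marker left by the preceding cut if that marker is present, and otherwise a marker at $Z$. In stage $m$, instead of $x_{m+1,1}$ and $s_{m+1}$ we create the points $x_{1,1}$ and $s_1$ of the next phase. The first closing round moves the last midpoint to $Z$, and the other two have no moves. The closing cuts replace $P_{3n},P_{3n+1},P_{3n+2}$ in turn.

The moves are admissible, since

$$x_{j,i+1}=\lambda x_{j,i}+(1-\lambda)A,\qquad s_{j+1}=\lambda s_j+(1-\lambda)B,$$

$$x_{j+1,1}=\lambda x_{j,1}+(1-\lambda)(2\lambda^{2j+2},0).$$

Moreover, in the coordinates of the next phase the current triangle has vertices $(-1,1),(1,-1),(1,1)$. It therefore contains that phase's points $x_{1,1}=(-2\lambda^3,\lambda^2)$ and $s_1=(1,\lambda)$. All points stay within $\lambda$ of the initial triangle, and (a) and (b) are clear.

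To check (c) in stage $j$, put $a=\lambda^j$ and $b=\lambda^{i+j}$. Then

$$\|x_{j,i}-s_j\|^2=1+a^2+2ab+b^2+4a^2b^2,\qquad \|A-s_j\|^2=1+a^2 .$$

The values for $x_{j,1},\dots,x_{j,m},A$ thus decrease in steps of at least $\lambda^{3m}$. Next,

$$\|x_{j+1,1}-s_j\|^2=(1+2\lambda^3a^2)^2+a^2(1-\lambda^2)^2\le1+a^2-\lambda^2a^2,$$

and $\lambda^2a^2\ge\lambda^{3m}$. A pair joining one of $A,x_{j,i},x_{j+1,1}$ to $B$ or $s_{j+1}$ has squared distance at most

$$(1+2\lambda a^2)^2+\lambda^2a^2\le1+a^2/2.$$

All remaining pairs have distance below $0.9$. For this, note that the two points of the next phase lie within $\lambda$ of $(\frac12,0)$ and $(\frac34,\frac14)$.

For the closing cuts use the coordinates of the next phase. The pairs being cut have squared distances $8$, $4$ and $2$. Their competitors have at most $5$, $3$ and $2-\lambda^2$, respectively. This proves (c). □

Long edges are renewed here by placing points close to existing vertices, as in the planar example of [11, Section 3]. The additional difficulty is to make such points the solutions of the bounding programs of a single problem.

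## 5. Embedding in a Subdivision Tree

Let $p\ge12$ and $N\ge5$. Put

$$K=2N\ell m^2,\qquad\theta=\frac1{20K},\qquad\lambda=\theta^2,\qquad\eta=\frac{\Delta}{200}.$$

Identify the plane with $\mathbb R^2\times\{0\}\subset\mathbb R^p$. The vertices of $S_0$ are $P_0,P_1,P_2$ and $p-2$ points $(z_i,\eta e_i)$, where the $e_i$ are the unit vectors of $\mathbb R^{p-2}$. For four *marker vertices*, the $z_i$ are the initial markers. For all the others $z_i=Z$. These others are an *apex* $o$, two *stamps* $r_1,r_2$, two *fork vertices*, one *idle vertex* and $p-12$ unused vertices. A new vertex inherits the role of the vertex it replaces. Note that $\delta(S_0)<2$.

Let $\xi$ be the affine function equal to $1$ at $o$, to $\eta$ at the marker, fork and idle vertices, and to $0$ at the remaining vertices. Its gradient has norm at most $\sqrt p/\eta$. If $0\le\xi(y)\le\eta$, let $\langle y\rangle$ be the point of $[y,o]$ at which $\xi=\eta$. As a combination of $y$ and $o$, it puts weight at most $\eta$ on $o$. Write $\bar Z=\langle Z\rangle$.

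We prescribe subdivisions of three kinds, all at points with $\xi=\eta$.

*Stamped steps.* These are numbered $1,2,\dots$ along a branch and involve a small parameter $\kappa>0$. A move with data $v,f$ that replaces the marker vertex $d$ is carried out by two stamped steps, numbered $i$ and $i+1$, say. The first replaces $d$ by

$$\hat w=\bigl\langle(1-2\eta)(\theta v+(1-\theta)f)+\eta d+\eta((1-\kappa^i)Z+\kappa^ir_1)\bigr\rangle. \tag{5}$$

The second replaces $\hat w$ by

$$w=\bigl\langle(1-\eta)(\theta\hat w+(1-\theta)f)+\eta((1-\kappa^{i+1})Z+\kappa^{i+1}r_2)\bigr\rangle. \tag{6}$$

Here $v$ means the corresponding marker vertex, or $f$. The weights on marker vertices do not depend on $\kappa$, because $\xi(Z)=\xi(r_1)=\xi(r_2)=0$. The stamps will prevent earlier subdivision points from disturbing later linear programs.

*Idle steps.* The idle vertex $v$ is replaced by $\bar Z+\theta(v-\bar Z)$.

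*Forks.* Put $X(t)=(1+t^2,t)$. In the plane through $\bar Z$ and the fork vertices, take affine coordinates with origin $\bar Z$ in which the initial fork vertices are $X(0)$ and $X(\frac12)$. The linear forms $q_u(x)=x_1-2ux_2$ satisfy

$$q_u(X(t))=(t-u)^2+1-u^2\in[\tfrac34,\tfrac54]\qquad(0\le t,u\le\tfrac12). \tag{7}$$

Before the $n$-th fork, the fork vertices are $\theta^{n-1}X(t_1)$ and $\theta^{n-1}X(t_2)$, where $t_1,t_2$ are adjacent in $2^{-n}\mathbb Z\cap[0,\frac12]$. Let $u=(t_1+t_2)/2$. Since $t/(1+t^2)$ is increasing on this interval, $X(u)$ is a positive combination of $X(t_1)$ and $X(t_2)$. By (7) the coefficients sum to less than 1.

Subdivide at $\theta^nX(u)$ and keep *both* sons in which a fork vertex is replaced. In each, take a second step, replacing the remaining vertex $\theta^{n-1}X(t_i)$ by $\theta^nX(t_i)$.

Each round of Lemma 4 now becomes $N$ generations. We carry out its moves, which take at most $4\le N-1$ steps. We then perform as many forks as fit into the first $N-1$ steps, and an idle step if one step is left. Finally we bisect the edge corresponding to the cut and keep the prescribed son. Let $\mathcal T$ be the tree of simplices so subdivided, omitting the very last bisection.

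The bisected edge is always the unique longest edge. Indeed, if the planar projection of $v$ is within $5\eta$ of its planned position, then by (5) and (6) that of $w$ is within

$$\theta(5\theta\eta+6\eta)+4\eta\le5\eta.$$

Taking midpoints preserves this bound. So at every cut each vertex is within $6\eta$ of its planned planar position. Squared distances are then in error by at most $60\eta<\Delta/2$, and Lemma 4(c) applies.

A round with one move contains $\lfloor(N-3)/2\rfloor\ge N/6$ forks. Hence

$$|\mathcal T|\ge2^{N\ell m^2/6}. \tag{8}$$

Call a stamped step, an idle step or a whole fork an *operation*. A branch has at most $K$ operations. Let $W_k$ be the set of subdivision points used in the $k$-th operation, over all branches. For the $n$-th fork it consists of the points $\theta^nX(t)$ with $t\in2^{-n-1}\mathbb Z\cap[0,\frac12]$. For the other operations it is a single point.

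Finally, let $\chi$ be concave on $[0,1]$, with $\chi(0)=\chi(1)=0$, $\chi(\eta)=1$ and $\chi\le1$ on $[0,\eta]$. Put $c=\chi\circ\xi$, and let $c_S$ be the affine interpolant of $c$ at the vertices of $S$.

**LEMMA 5.** *Let $\kappa$ be sufficiently small. If $S\in\mathcal T$ is subdivided at $w$ during the $k$-th operation, there is an affine function $\pi$ such that:*

(i) $\pi\le c_S$ *on* $S$, *and* $0\le\pi(w)=c_S(w)\le2\theta$;

(ii) $\pi\ge\frac12$ *on* $W_j$ *for* $j<k$;

(iii) $\pi>\pi(w)$ *on* $W_k\setminus\{w\}$;

(iv) $\pi\ge-\theta$ *on* $W_j$ *for* $j>k$.

*Proof.* Suppose that $\nu$ stamped steps precede $S$. Let $r$ be the stamp used in the last of them, with $r=r_2$ if $\nu=0$. Put $\pi(r)=-\kappa^{-\nu-1/2}$, and put $\pi=c$ at all vertices of $S$ other than $r$ and the fork vertices. Then $\pi$ vanishes on $H=\operatorname{aff}\{o,P_0,P_1,P_2\}$, which contains $\bar Z$.

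Suppose that $n-1$ forks have been completed, leaving parameters $t_1,t_2$. If $S$ is at the second step of a fork, let $u$ be the parameter of the vertex about to be replaced. Otherwise let $u=(t_1+t_2)/2$. On the fork plane, let $\pi$ be the multiple of $q_u$ that equals 1 at those vertices of $S$ of the form $\theta^{n-1}X(t_i)$. By (7),

$$\tfrac35\theta^{j-n+1}\le\pi(\theta^jX(t))\le\tfrac53\theta^{j-n+1},$$

and for fixed $j$ the minimum is attained only at $t=u$. This gives (iii), and gives (ii) and (iv) for fork points. It also shows that $\pi\le c$ at the fork vertices, with equality at those on which $w$ has positive weight.

The stamps alternate, so $w$ has no weight on $r$. Its total weight on marker, fork and idle vertices is at most $\theta+\eta\le2\theta$. This proves (i). Earlier idle points have $\pi\ge1$ and later ones have $\pi\ge0$. It remains to treat the points (5) and (6).

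A later point of this type is a convex combination of the vertices of $S$ other than the fork vertices. Its weight on $r$ is at most $\sum_{i>\nu}\kappa^i$. Its value is therefore at least $-2\kappa^{1/2}$, which gives (iv).

Now let $y$ be an earlier point of type (6), and write $\beta_v$ for its barycentric coordinates in the current simplex. When a vertex $d$ is replaced by $\sum\mu_vv$, they change by

$$\beta_{\rm new}=\beta_d/\mu_d,\qquad \beta_v\leftarrow\beta_v-\mu_v\beta_d/\mu_d. \tag{9}$$

Thus the coordinates of $y$ at marker vertices are independent of $\kappa$, and those at fork and idle vertices are zero. In $S$ we have

$$\pi(y)=c_S(y)-\kappa^{-\nu-1/2}\beta_r, \tag{10}$$

where $c_S(y)$ is independent of $\kappa$.

The point $y$ ceases to be a vertex in one of two ways. Either a move replaces $d=y$, or a bisection replaces $y$ by $d=(y+v)/2$ and, by Lemma 4(b), a move replacing $d$ follows at once. Until that move begins, both stamp coordinates of $y$ are zero. If it has not begun before $S$, then $\pi(y)=c_S(y)$, which equals either $c(y)=1$ or $2c(d)-c(v)$. The latter is at least $c(y)=1$ by concavity.

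Otherwise let the steps of that move have numbers $i\le\nu$ and $i+1$. Just before the move, $\beta_d>0$. By (9), step $i$ makes $\beta_{r_1}$ a negative constant times $\kappa^i$, and gives $y$ a positive coordinate at the new vertex. Step $i+1$ then makes $\beta_{r_2}$ a negative constant times $\kappa^{i+1}$. Subsequent steps change the stamp coordinates only by $O(\kappa^{i+2})$. If $\nu=i$, then $r=r_1$. In every case, therefore, $-\beta_r$ is at least a positive constant times $\kappa^\nu$ for small $\kappa$. By (10), $\pi(y)\to\infty$ as $\kappa\to0$.

So $\pi\ge1$ at all earlier points of type (6). An earlier point $\hat w$ of type (5) is either a vertex of $S$, where $\pi=1$, or has been replaced by such a point $y$. In the second case $y$ is a convex combination of $\hat w$, $r_2$ and a point of $H$. Since $\pi\le0$ at the last two, $\pi(\hat w)\ge\pi(y)\ge1$. This completes (ii).

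Only finitely many conditions have been imposed on $\kappa$, so one value serves the whole tree. □

## 6. Applications to Conical and Simplicial Algorithms

**THEOREM 2.** *Fix $p\ge12$, $N\ge5$ and thresholds $\alpha_k\downarrow0$. In the conical case, fix also $R\ge6(1+\alpha_0)$. For every sufficiently small $\varepsilon$, each algorithm has an instance with $D\subset\operatorname{int}C$ and $k_0=0$ on which the NωS rule gives*

$$T(\varepsilon)\ge\exp\Omega(N\Psi),$$

*however ties are broken. The implied constant is absolute. In the conical case $C$ is a polytope, and in the simplicial case $g$ is a convex quadratic.*

*Proof.* Take $\ell=\lfloor\Lambda/20\rfloor$ and $m=\lfloor\Lambda/(200\log\Lambda)\rfloor$. For small $\varepsilon$ we have $1/\theta\le\Lambda^4$, and so

$$\log(1/\eta^2)=2\log200+2\ell\log8+12m\log(1/\theta)\le11+\Lambda/2 .$$

In particular $\varepsilon<\eta^2/(16\sqrt p)$. Put

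$$L=\frac{1+\alpha_0}{\varepsilon\,\delta(S_0)}>\frac{8(1+\alpha_0)\sqrt p}{\eta^2}. \tag{11}$$

With this $L$, we have $k_0=0$, and $S$ is active exactly when $\gamma(S)>1+\alpha_0$.

It suffices to construct an instance with $D\subset\operatorname{int}C$ and Lipschitz constant $L$ that has the following property.

(∗) At each simplex $S$ covered by Lemma 5, the linear program has a unique solution, $\omega(S)$ is the prescribed point $w$, and $\gamma(S)>1+\alpha_0$.

Indeed, the bisected simplices of $\mathcal T$ are then active too, since $\gamma$ does not increase from a simplex to its son. Their gaps exceed every threshold, so the NωS rule performs exactly the prescribed subdivisions. The algorithm cannot stop at a point outside $C$. By Corollary 1 and the selection rule, it subdivides every active simplex that it generates. Hence $T(\varepsilon)\ge|\mathcal T|$, and (8) gives the result.

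### I. CONICAL ALGORITHM

Place $S_0$ in $\mathbb R^p\times\{1\}$. Take

$$\chi(t)=\min\Bigl\{\frac t\eta,\frac{1-t}{1-\eta}\Bigr\},\qquad a=1-\frac1R\ge\frac56 .$$

On $S_0$ the function $1-ac$ is the maximum of two linear functions $g_1,g_2$ on $\mathbb R^{p+1}$. Let $C$ be the intersection of $\{g_1\le1,\ g_2\le1\}$ with a large cube centred at 0. Its gauge on $S_0$ is $g=1-ac\in[1/R,1]$, with Lipschitz constant at most $\sqrt p/\eta^2<L$. Put

$$D=\operatorname{conv}\Bigl(\{0\}\cup\bigcup_kt_kW_k\Bigr),\qquad t_k=\frac R2(1-4\theta k).$$

Since $g=1/R$ on each $W_k$, we have $D\subset\frac12C\subset\operatorname{int}C$.

Given $S,w,k,\pi$ as in Lemma 5, let $\psi$ be the linear extension of $1-a\pi$. By (i), $\psi\ge\varphi_S$ on $\operatorname{con}S$, with equality at $t_kw$, and

$$\tfrac2R\,\psi(t_kw)\ge1-4\theta k-2\theta\ge0.78 .$$

On $t_jW_j$ with $j<k$, (ii) gives $\frac2R\psi\le\frac7{12}$. For $j>k$, (iv) gives

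$$\tfrac2R\,\psi\le(1-4\theta(k+1))(1+\theta)\le1-4\theta k-3\theta .$$

Together with (iii), this shows that $t_kw$ is the unique maximizer of $\psi$ on $D$. It is therefore the unique maximizer of $\varphi_S$ on $D\cap\operatorname{con}S$. Moreover $\gamma(S)\ge0.39R-1>1+\alpha_0$. Thus (∗) holds.

### II. SIMPLICIAL ALGORITHM

Take

$$\chi(t)=\frac{t(1-t)}{\eta(1-\eta)},\qquad M=4(1+\alpha_0),\qquad g=-Mc,\qquad h(z)=z\in\mathbb R.$$

Then $g$ is a convex quadratic. Its Lipschitz constant on $S_0$ is at most $2M\sqrt p/\eta^2$, which is less than $L$ by (11). Put

$$D=\operatorname{conv}\bigcup_k\bigl(W_k\times\{-Mu_k\}\bigr),\qquad u_k=\tfrac12-4\theta k\in[0.3,0.5).$$

On $D$ we have $g(y)=-M$ and $z\ge-M/2$, so $D\subset\operatorname{int}C$.

Given $S,w,k,\pi$, the objective $-Mc_S(y)-z$ is at most $-M\pi(y)-z$ for $y\in S$. Equality holds at $(w,-Mu_k)$, where the value is at least

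$$M(u_k-2\theta)>M/4=1+\alpha_0.$$

At generators of $D$ with index $j<k$, the majorant is negative by (ii). At those with $j>k$, it is at most $M(u_k-3\theta)$ by (iv). At the other generators with index $k$, it is strictly smaller than at $(w,-Mu_k)$ by (iii). Thus (∗) holds here as well. □

Combining Theorem 2 with Corollary 1 gives the exact order of the exponent.

**COROLLARY 2.** *Under the assumptions of Theorem 2, the largest value of $T(\varepsilon)$ under the NωS rule, over instances with $k_0=0$, is*

$$\exp\Theta\!\left(N\,\frac{\log^3(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\right)\qquad(\varepsilon\to0),$$

*with constants depending only on $p$ and $R$.*

**REMARKS.** (i) These instances are easy for other strategies. The exhaustive rule needs only $\varepsilon^{-O(N)}$ iterations, by the Remark in Section 3. In fact $p-7$ well chosen subdivisions prove $D\subset C$. For each vertex $v$ of $S_0$ with $\xi(v)=0$, subdivide at $\langle v\rangle$ the simplex that still contains $o$. Each resulting simplex meets $\{\xi=\eta\}$ in a face on which $c_S=1$, and is discarded.

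(ii) In the simplicial case the lower bound does not require many constraints. Each $\operatorname{conv}W_k$ is a point or an affine image of $\operatorname{conv}\{(i,i^2):1\le i\le2^n+1\}$ with $n\le K$. This polygon is a projection of a polytope with at most $2n+2$ facets [2, Lemma 1]. Balas's formulation of the convex hull of a union [1] adds at most one inequality per polytope. So, with additional linear variables $z$, the feasible set can be described by linear equations and $O(K^2)=O(N^2\Lambda^6)$ inequalities. The points $\omega(S)$ in (∗) remain unique.

(iii) In the simplicial case $g$ can be made strictly convex. Property (∗) concerns finitely many linear programs with unique solutions, so it survives the addition of a sufficiently small positive multiple of $\|y\|^2$ to $g$.

(iv) The instances depend on $\varepsilon$, and their initial simplices are very flat. We have not determined the worst case for $p\le11$, for $2\le N\le4$, or for a fixed well conditioned function such as $g(y)=\|y\|^2$. Corollary 1 applies in all these cases.
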